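# Enumerating dense clusters of fixed-order weight tensors with near-square-root delay

Claude

*Autonomous unpublished manuscript*

**Abstract** A dense cluster of an n-way weight tensor is a subtensor whose average weight reaches a given threshold. Georgii, Tsuda and Schölkopf showed that all dense clusters can be enumerated with a delay that is linear in the size of the tensor. For a tensor with N instances in total, this size can be of order Nⁿ. We show that, for every fixed n ≥ 2 and after near-linear preprocessing, the delay can be reduced to Õ(√N) using quasi-polynomial space, and to Õ(N) using near-linear space. For matrices, we obtain delay Õ(√N) and near-linear space simultaneously. The algorithms are deterministic and accept arbitrary real weights under unit-cost arithmetic. Writing out a cluster adds time proportional to its number of instances. We also show that the exponent 1/2 is optimal among combinatorial algorithms with near-linear preprocessing, unless triangles can be detected combinatorially in truly subcubic time.

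**Keywords** Tensor · Dense cluster · Enumeration delay · Reverse search · Triangle detection

## 1 Introduction

Many datasets attach a weight to each combination of n instances, one from each of n sets. For example, an expression study may record one value for every gene, tissue and time point. A natural pattern in such a tensor consists of one subset per dimension such that the selected entries have a high average. Listing all these *dense clusters* is a noise-tolerant form of itemset and n-set mining.

There can be exponentially many dense clusters, so enumeration methods are compared by their *delay*, the largest time between consecutive outputs. Georgii et al. (2011) gave a reverse search algorithm whose delay is linear in the size of the tensor. In the worst case, it examines every slice that could be added to the current cluster before it reaches the next solution.

We show that for fixed n ≥ 2 the exponent of the delay need not depend on n, and that it can be lowered to 1/2. Let N be the total number of instances and m the number of stored entries. The notation Õ hides factors polylogarithmic in N, which depend on n.

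| | Order | Delay | Space |
|---|---|---|---|
| Georgii et al. (2011) | any n | linear in the tensor size, up to order Nⁿ | polynomial |
| Theorem 1(a) | fixed n | Õ(√N) | N^{O(log N)} |
| Theorem 1(b) | fixed n | Õ(N) | Õ(m+N) |
| Theorem 2 | n = 2 | Õ(√N) | Õ(m+N) |

The new bounds hold in the worst case, after O((m+N) log N) preprocessing. They exclude the unavoidable time for writing out a cluster. Theorem 3 shows that, with such preprocessing, delay O(N^δ) would detect triangles in h-vertex graphs in time O(h^{5/2+δ}). Hence the exponent 1/2 is conditionally optimal for combinatorial algorithms.

Two observations lead to the upper bounds. First, a dense cluster with more than logarithmically many instances in one dimension comes with many easily listed solutions, and these pay for a slow search. Second, suppose that two instances can be added to a cluster together and that their shared entries lie below the threshold on average. Then one of them uses at most half of the available surplus weight. Any two such instances from the same dimension are compatible, so q of them give about q²/2 solutions. This is the source of the square root.

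Section 2 discusses earlier work, and Sect. 3 collects general enumeration tools. Tensors are treated in Sect. 4, matrices in Sect. 5, and the lower bound in Sect. 6. Section 7 discusses limitations. The longer proofs of lemmas are deferred to the appendices.

## 2 Related work

Reverse search is due to Avis and Fukuda (1996). Uno (2010) applied it to vertex sets of high edge density. In a graph (V, E) with maximum degree Δ, his method takes O(Δ log|V| + min{Δ², |V|+|E|}) time per solution. Georgii et al. (2009) treated weighted graphs, and Georgii et al. (2011) extended the approach to tensors. To our knowledge, their bound is the best previous delay for the general tensor problem. Later work has developed practical algorithms for maximal pseudo-cliques in sparse graphs (Rahman et al. 2024), or has searched for individual dense subtensors without listing all of them (Shin et al. 2017).

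Uno and Arimura (2008) enumerate the itemsets of a binary matrix that are dense on sufficiently many transactions. The enumeration of heavy bases in Appendix C is a weighted multi-way version of their idea.

Several other ingredients are known. Generating candidates by joining solutions of the previous level goes back to Agrawal and Srikant (1994). Alternating output and output queues are standard devices for reducing delay (Uno 2003). Interleaving enumerators, so that easy solutions cover the time spent on other ones, appears in Durand and Strozecki (2011) and Carmeli and Kröll (2021). Lemma 2 is a variant of this technique. Our contributions are the reduction to small clusters, the half-surplus rule with its analysis, its low-space form for matrices, and the matching reduction from triangle detection.

The lower bound relies on the combinatorial Boolean matrix multiplication (BMM) hypothesis. In an equivalent form, it says that no combinatorial algorithm detects triangles in h-vertex graphs in time O(h^{3−ε}) for any ε > 0 (Vassilevska Williams and Williams 2018). As usual, "combinatorial" is an informal term that excludes fast algebraic matrix multiplication. The best combinatorial bound known to us is h³/2^{Ω(√log h)} (Cui et al. 2026).

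## 3 Enumeration techniques

We use a random access machine with O(log N)-bit words, in which adding, subtracting and comparing weights takes constant time. Logarithms are binary. The delay includes the time from the end of preprocessing to the first output, and from the last output to termination. A solution is reported by a pointer to explicit lists of its elements, which remain valid until the algorithm resumes.

### 3.1 Reverse search

A reverse search assigns a parent to every solution except certain roots, and traverses the resulting forest depth-first. Suppose that moving to the first child, the next sibling (or next root), or the parent takes time O(τ). Report nodes of even depth when they are entered and nodes of odd depth when they are left. Among any two consecutive events of entering or leaving a node, at least one then produces an output. Thus the delay is O(τ) (Uno 2003). We call this *alternating output*.

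### 3.2 Subsets with non-negative sum

The one-dimensional problem is easy, and it has many solutions whenever it has a large one.

**Lemma 1** *Let x₁ ≥ … ≥ x_k be real numbers, each accessible in time O(τ). Call a non-empty set of positions good if its sum is non-negative.*

1. *The good sets can be listed with delay O(τ) and space O(k). This remains true with an upper bound on their size. In addition, one may either prescribe the first position or require at least two positions.*
2. *A good set with ℓ elements has at least 2^{ℓ−1} good subsets.*

The proof is in Appendix A.

### 3.3 Interleaving

We allow a process to signal a *blank*, which means that it has done some work but has nothing to output. Outputs and blanks are both called *events*.

**Lemma 2** *Let 𝒜 and ℬ be disjoint finite sets, and let c ≥ 1 be a given integer. Suppose that one process lists 𝒜 with delay O(D). Suppose that a second, terminating process outputs every element of ℬ exactly once and produces an event at least every O(D) steps. Assume that it signals at most c|𝒜| blanks whenever ℬ ≠ ∅. Then 𝒜 ∪ ℬ can be listed with delay O(cD), within the combined space of the two processes.*

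The proof is in Appendix B.

## 4 Dense cluster enumeration in tensors

### 4.1 Problem definition

Fix n ≥ 2. Constants in O-notation may depend on n. Let V₁, …, V_n be disjoint non-empty instance sets with N instances in total, ordered by a global index. The input is a real tensor W = (w_e), indexed by e ∈ V₁ × … × V_n, and a threshold θ > 0. The tensor is given by m stored weights, and all other weights are zero.

A *cluster* is a tuple U = (U₁, …, U_n) of non-empty sets U_i ⊆ V_i, called its *sides*. We identify U with the union of its sides and put card(U) = Σ_i |U_i|. Adding or removing an instance is written U+v or U−v.

**Definition 1** (Dense cluster) Put a(e) = w_e − θ. The *surplus* of U is

$$s(U)=\sum_{e\in U_1\times\dots\times U_n}a(e).$$

The cluster U is *dense* if s(U) ≥ 0, that is, if its average weight is at least θ.

The task is to list each dense cluster exactly once. From now on, *entry* refers to a shifted value a(e). The *v-slice* of U consists of the entries of U that have v as a coordinate. A *fiber* of the tensor is obtained by fixing all coordinates but one. A *line* is a cluster with at most one side of size greater than one.

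The following fact is a dimension-wise form of Lemma 1 of Georgii et al. (2011).

**Lemma 3** *If U is dense and |U_i| ≥ 2, then U−v is dense for some v ∈ U_i.*

*Proof* Choose v ∈ U_i with the smallest slice sum. If this sum is negative, removing v increases the surplus. Otherwise, all remaining slices of dimension i have non-negative sums. □

### 4.2 Data representation

Unstored entries equal −θ < 0. In O((m+N) log N) time and O(m+N) space, we sort the stored entries of each fiber by index and by value, and place these fibers in a search tree. We also make lists of the non-negative entries, of the fibers that contain one, and of the fibers whose two largest entries have a non-negative sum. Any entry can then be read in O(log N) time.

For a fiber containing a non-negative entry, the p-th largest entry is also accessible in O(log N) time. Indeed, the unstored entries form one block of the sorted order, and the j-th unstored index is found by binary search among the stored indices. Hence Lemma 1 applies to these fibers with τ = log N.

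### 4.3 Search space reduction

Put

$$L=\lceil(2n+1)\log N\rceil,\qquad t=\lceil nL\log N\rceil+1 .$$

**Definition 2** (Small clusters, lean tensors, admissible families) A cluster is *small* if all its sides have size at most L. The tensor is *lean* if every fiber has fewer than t non-negative entries. An *admissible family* is the set of all dense clusters whose side sizes satisfy a given condition. The condition must be testable in constant time and must hold for all small clusters.

Leanness is checked during preprocessing. The next lemma shows that it suffices to list an admissible family of a lean tensor.

**Lemma 4**

1. *If the tensor is not lean, some admissible family can be listed with delay Õ(1) and space Õ(m+N).*
2. *If an admissible family can be listed with delay D ≥ 1, then all dense clusters can be listed with delay O(D) and O(m+N) additional space.*

The proof is in Appendix C.

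### 4.4 Pair extension

For a cluster U, let Γ(U) be the set of instances v ∉ U such that the v-slice of U+v contains a non-negative entry. Such an entry lies in a fiber that meets U. Suppose that the tensor is lean and card(U) = O(log N). There are then only Õ(1) such fibers, each with fewer than t non-negative entries. So Γ(U) has size Õ(1) and can be computed in time Õ(1).

**Definition 3** (Extensions and half extensions) For a cluster B, not necessarily dense, and v ∉ B, put δ_B(v) = s(B+v) − s(B). Define

$$X(B)=\{v\notin B: s(B)+\delta_B(v)\ge0\},\qquad H(B)=\{v\in X(B): s(B)+2\delta_B(v)\ge0\}.$$

**Lemma 5**

1. *If x, x′ ∈ H(B) are distinct instances of the same dimension, then B+x+x′ is dense.*
2. *Let T be a dense cluster that is not a line. Then T = U+v with U dense and v ∈ Γ(U), or T = B+x+y with distinct x ∈ H(B) and y ∈ X(B).*

*Proof* In the first statement, the two new slices are disjoint. Therefore s(B+x+x′) = s(B) + δ_B(x) + δ_B(x′), which is the average of two non-negative numbers.

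For the second statement, Lemma 3 gives instances x and y of different dimensions such that T−x and T−y are dense clusters. Put B = T−x−y. Then B is a cluster and x, y ∈ X(B). Let z be the sum of the entries of T that have both x and y as coordinates. There is at least one such entry, and

$$s(T)=s(B)+\delta_B(x)+\delta_B(y)+z.$$

If z ≥ 0, one of these entries is non-negative, so x ∈ Γ(T−x). If z < 0, then s(B) + δ_B(x) + δ_B(y) > 0. Naming the two instances so that δ_B(x) ≥ δ_B(y), we get x ∈ H(B). □

### 4.5 Enumeration algorithm

Let K = nL. The dense clusters of cardinality at most K form an admissible family, and Algorithm 1 computes this family for a lean tensor. The routine TEST(U) checks whether U is dense and has not been stored yet. If so, it stores U and appends it to an output queue.

**Algorithm 1** Dense clusters of cardinality at most K

```
 1: TEST every dense line of cardinality at most K
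 2: for ℓ = n+2, ..., K do
 3:   for each stored U with card(U) = ℓ−1 do
 4:     for each v in Γ(U) do TEST(U+v)
 5:     for each v in U whose side has size at least 2 do
 6:       B := U−v; append v to X(B)
 7:       if 2s(U) − s(B) ≥ 0 then append v to H(B)
 8:   for each distinct B recorded in this round do
 9:     for each pair {x,x'} in H(B) of equal dimension do TEST(B+x+x')
10:     for each x in H(B) and y in X(B) with x ≠ y do TEST(B+x+y)
```

Step 1 first lists the non-negative entries. It then applies Lemma 1, restricted to sets with between 2 and K−n+1 positions, to every fiber whose two largest entries have a non-negative sum. Each line is produced once, with delay Õ(1).

The lists H(B) are kept separately for each dimension. Stored clusters and keys B are held in balanced search trees. There are at most N^K of each, so every tree operation and every call of TEST takes time Õ(1).

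To verify completeness, note that all clusters of cardinality n or n+1 are lines. Suppose that every dense cluster of cardinality ℓ−1 is stored when round ℓ begins. Steps 5–7 then build the exact sets X(B) and H(B) for all B of cardinality ℓ−2. By Lemma 5(2), every dense cluster of cardinality ℓ is found in step 1, 4 or 10. Step 9 is there for the delay: it finds the solutions that pay for step 10 before that step is executed.

### 4.6 Complexity

**Theorem 1** *Fix n ≥ 2. After O((m+N) log N) preprocessing, all dense clusters of a real n-way tensor can be listed deterministically, each exactly once, with either of the following guarantees:*

*(a) delay Õ(√N) and space Õ(m + N + min{S, N^{O(log N)}}), where S is the number of dense clusters;*

*(b) delay Õ(N) and space Õ(m+N).*

*Writing out a cluster U takes O(card(U)) additional time.*

*Proof* By Lemma 4, we may assume that the tensor is lean, and we need only list an admissible family.

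(a) Consider any moment during Algorithm 1, and let σ be the number of clusters stored so far. Steps 1 and 3–8 have taken time Õ(σ+1). By Lemma 5(1), every completed test in step 9 concerns a stored cluster. A given cluster arises from at most K²/2 choices of B and {x, x′}, so step 9 has also taken time Õ(σ+1).

Now take a key B for which step 10 has started. Put p = |X(B)| and q = |H(B)|. Let q_i be the number of elements of H(B) in dimension i, and let π be the number of pairs tested for B in step 9. The Cauchy–Schwarz inequality gives

$$q^2\le n\sum_i q_i^2=n(q+2\pi)\le n(p+2\pi).$$

Since p ≤ N, the number of tests for B in step 10 is at most

$$pq\le\sqrt N\,\sqrt p\,\sqrt{n(p+2\pi)}\le\sqrt{nN}\,(p+2\pi).\tag{1}$$

Each stored cluster contributes to at most K lists X(B), so Σ_B p ≤ Kσ. Step 9 is complete for all keys under consideration, so Σ_B 2π ≤ K²σ. By (1), there is a bound D = Õ(√N), depending only on N and n, such that the elapsed time is always at most D(σ+1).

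We release the j-th element of the queue after (j+1)D steps of the algorithm. If the algorithm is still running then, σ ≥ j, so this element is available. After termination, we release the remaining elements one by one. The delay is O(D). At most min{S, N^K} clusters are stored, and each accounts for Õ(1) space.

(b) We list the small dense clusters by reverse search, as in Georgii et al. (2011). The roots are the non-negative entries. The parent of any other small dense cluster U is U−v, where v is the smallest instance for which U−v is a dense cluster. It exists by Lemma 3. For a small cluster, both density and the parent can be determined in time Õ(1). Each node has at most N candidate children, so alternating output gives delay Õ(N). The depth is at most K, which proves the space bound. □

## 5 Space reduction for matrices

Algorithm 1 obtains its extension lists by storing entire levels. For n = 2, suitable lists can instead be passed down a depth-first search over row sets. Throughout this section the matrix is lean, and k = Lt.

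### 5.1 Definitions

We write clusters as (R, C), with rows R and columns C, and omit braces around singletons. For a row set R with 1 ≤ |R| ≤ L, let Φ(R) be the set of columns that have a non-negative entry in a row of R. Put

$$P(R)=\{c:s(R,c)\ge0\}.$$

Then P(R) ⊆ Φ(R) and |Φ(R)| ≤ k. We call R *live* if P(R) ≠ ∅. For live R, define

$$b(R)=s(R,P(R)),$$

$$E(R)=\{c:-b(R)\le s(R,c)<0\},\qquad G(R)=\{c:-b(R)/2\le s(R,c)<0\}.$$

We can compute Φ(R), P(R) and b(R), and test membership in E(R), in time Õ(1).

A *completion* of R is a column set C such that (R, C) is dense. A row set of size at most L has a completion exactly if it is live, and every completion lies in P(R) ∪ E(R). Given E(R) sorted by decreasing s(R, ·), Lemma 1 therefore lists the completions with delay Õ(1). In this order, G(R) is a prefix of E(R).

Let κ(R) ≥ 1 be the number of completions of a live set R. Adding one element of E(R), or two elements of G(R), to P(R) gives a completion. Since G(R) ⊆ E(R), this implies

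$$|E(R)|+|G(R)|^2\le2\kappa(R).\tag{2}$$

Finally, let λ(R) be the number of dense single-column clusters whose row set consists of R and one or two further rows.

### 5.2 Reduction map

**Definition 4** (Reduction map) A live set R′ is a *root* if s(r, P(R′)) ≥ 0 for all r ∈ R′. Otherwise, its parent is R′−r, where r is the smallest row of R′ with s(r, P(R′)) < 0.

**Lemma 6** *The parent R of a live set R′ is live. Moreover:*

1. *(R′, c) is dense for some c ∈ P(R).*
2. *E(R′) ⊆ Φ(R′) ∪ E(R). If b(R′) ≤ b(R)/2, then E(R′) ⊆ Φ(R′) ∪ G(R).*
3. *At most t|G(R)| + k(1 + √(2λ(R))) children R′ of R satisfy b(R′) > b(R)/2.*

The proof is in Appendix D.

Part of the search will be paid for by a reserve 𝒜 of easy solutions. It consists of

- all dense clusters with a single column, and
- all dense clusters (R, C) with |R| ≤ L and 2 ≤ |C| ≤ k+1 in which every row contains a non-negative entry.

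Membership in 𝒜 can be tested in time Õ(1) for a cluster that is known to be dense.

**Lemma 7** *The following can be done in space Õ(m+N).*

1. *The set 𝒜 can be listed with delay Õ(1).*
2. *All roots R can be generated, each once and together with its sorted list E(R), in total time Õ(|𝒜|+1).*

The proof is in Appendix E.

### 5.3 Complexity

**Theorem 2** *After O((m+N) log N) preprocessing, all dense clusters of a real matrix can be listed deterministically, each exactly once, with delay Õ(√N) and space Õ(m+N). Writing out a cluster U takes O(card(U)) additional time.*

*Proof* By Lemma 4, it suffices to list the dense clusters with |R| ≤ L or |C| = 1 in a lean matrix. Let ℬ consist of those that are not in 𝒜. We generate the roots by Lemma 7 and traverse the forest of live sets depth-first. Each node R receives its sorted list E(R) on entry.

*Work at a node.* Write e = |E(R)|, g = |G(R)|, λ = λ(R) and κ = κ(R). If |R| = L, there are no children. Otherwise, for each c ∈ P(R), we scan the sorted column c as long as a(r, c) ≥ −s(R, c). Each scanned row r ∉ R gives a cluster counted by λ. By Lemma 6(1), all children occur among the sets R+r. After removing duplicates and applying Definition 4, we have found the d ≤ min{λ, N} children in time Õ(1+λ).

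Just before entering a child R′, we compute E(R′) by filtering the superset given by Lemma 6(2), and sort it. Let q be the number of children with b(R′) > b(R)/2. The work at R, excluding recursive calls, is

$$\tilde O(1+\lambda+dg+qe).$$

Since d ≤ N and e ≤ N, we have dg ≤ √N(d+g²) and qe ≤ √N(q²+e). Lemma 6(3) gives q² = Õ(1+g²+λ). By (2), the work at R is therefore at most D(λ+κ) for a fixed bound D = Õ(√N).

*Events.* Every node on the recursion stack keeps its own enumerator of completions. On entering R, and after every D steps of work at R, we take the next completion, or signal a blank if none is left. When the work at R is finished, we take all remaining completions and signal one more blank. For a completion C, the cluster (R, C) is output if it lies in ℬ and is replaced by a blank otherwise. The root generator signals a blank after every D of its steps. Thus an event occurs every Õ(√N) steps, and each element of ℬ is output exactly once.

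*Blanks.* At most |𝒜| completions are replaced by blanks. Apart from these, a node R signals at most λ(R)+2 blanks. Every live set is the row set of a dense single-column cluster, so there are at most |𝒜| nodes. A single-column cluster is counted in at most (L+2)² of the numbers λ(R). Including the root generator, there are Õ(|𝒜|+1) blanks.

If 𝒜 is empty, then so is ℬ. Lemmas 2 and 7(1) therefore list 𝒜 ∪ ℬ with delay Õ(√N). The stack has depth at most L, and each level uses O(N) space. □

## 6 Lower bound

The square root already appears for clusters with at most four entries.

**Theorem 3** *Fix n ≥ 2 and δ > 0. Suppose that the dense clusters of n-way tensors with m = O(N²) can be listed with preprocessing time O(N^{2+δ}) and delay O(N^δ). Then one can decide in time O(h^{5/2+δ}) whether an h-vertex graph with integer edge weights contains a triangle of non-negative weight. The reduction is combinatorial.*

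*Proof* Let ω denote the edge weights, and choose Z ≥ 1 with |ω| ≤ Z. Split the vertex set into at most ⌈√h⌉ groups of size at most ⌈√h⌉. For each group we build a matrix. Let J be a copy of the group, and let I and Y be copies of the whole vertex set. The rows are indexed by I ∪ J and the columns by I ∪ Y. For distinct i, i′ ∈ I and for j ∈ J, y ∈ Y, put

$$a(i,i)=100Z,\qquad a(i,i')=-200Z,$$

$$a(i,y)=-60Z+\omega(iy),\quad a(j,i)=-35Z+\omega(ji),\quad a(j,y)=-5Z+\omega(jy).$$

In the second line, the entry is −200Z instead if the two vertices are not adjacent. With θ = 200Z, all weights a+θ are non-negative. For n > 2, we add dimensions with a single instance. Then N = Θ(h) and m = O(h²).

The only non-negative entries are the a(i, i), so every dense cluster contains one. If a cluster has at least two entries in the block I × I, at most half of them are diagonal, and its surplus is negative. Hence a dense cluster meets this block in exactly one entry (i, i).

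Every column from Y now costs at least 59Z, and every row from J costs at least 34Z. So a dense cluster has one of three forms:

- row i, with column i and at most one column from Y;
- column i, with row i and at most two rows from J;
- ({i, j}, {i, y}).

There are O(h²) clusters of the first two forms. A cluster of the third form is dense exactly if i, j, y form a triangle with ω(iy) + ω(ji) + ω(jy) ≥ 0.

We run the enumeration until it ends or produces a cluster of the third form. This takes time O(h^{2+δ}). Every triangle has a vertex in some group, so treating all groups decides the problem in time O(h^{5/2+δ}). □

With ω = 0, this is triangle detection. Under the combinatorial BMM hypothesis, no combinatorial algorithm with near-linear preprocessing therefore has delay O(N^{1/2−ε}) for any ε > 0, whatever its space usage.

## 7 Discussion

For tensors of any fixed order n ≥ 2, dense clusters can be enumerated with delay Õ(√N) after near-linear preprocessing, and the exponent is conditionally optimal for combinatorial algorithms. For matrices, near-linear space suffices. For n ≥ 3, we obtain the square-root delay only with quasi-polynomial space, and near-linear space only with delay Õ(N). Whether polynomial space and square-root delay can be combined in that case remains open.

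Theorem 3 does not exclude improvements by algebraic methods. Such methods have recently given truly subcubic algorithms even for weighted triangle problems (Alman and Vassilevska Williams 2026). Our results are asymptotic: the polylogarithmic factors grow with n, and we have not evaluated the algorithms experimentally.

The proofs use the fact that slices of the same dimension are disjoint. They therefore do not cover the variant with symmetry constraints in Georgii et al. (2011). That variant includes listing all cliques of a graph. Only O(N²) cliques have fewer than three vertices, so delay O(N^δ) with near-linear preprocessing would detect triangles in time O(N^{2+δ}). Under the same hypothesis, a combinatorial square-root bound is impossible there.

## Appendix A: Proof of Lemma 1

1. Removing the last position from a good set of size at least two leaves a good set. Indeed, either the removed number is negative, or all remaining numbers are non-negative. This defines a forest on the good sets.

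   The roots are {1}, {2}, …, up to the first set that is not good. The children of a set with last position p are obtained by adding one of p+1, p+2, …, again up to the first failure. If we keep the current set on a stack together with its sum, each move takes time O(τ). Alternating output gives the delay bound.

   An upper bound on the size limits the depth, and a prescribed first position selects one tree. To require at least two positions, we use the good pairs as roots, in lexicographic order and beginning with {1, 2}. The successor of {p, p′}, where p < p′, is {p, p′+1} if that is a good pair, and otherwise {p+1, p+2} if that is a good pair. If both fail, no good pair remains.

2. Pair each subset with its complement within the given set. Each of the 2^{ℓ−1} pairs contains a set with non-negative sum. In the pair containing the empty set, we choose the whole set. □

## Appendix B: Proof of Lemma 2

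Run the second process and pass on its outputs. At every c-th blank, obtain and output the next element of 𝒜 from the first process. If no such element is left, halt. When the second process ends, output the rest of 𝒜. The delay is O(cD).

If ℬ ≠ ∅, at most |𝒜| elements are requested, so the second process is never cut off. If ℬ = ∅, halting after all of 𝒜 has been output is correct. □

## Appendix C: Proof of Lemma 4

**Part 1.** Let 𝒜 be the set of all dense lines. It can be listed with delay Õ(1), as in step 1 of Algorithm 1 but without the upper size bound. Some fiber contains t non-negative entries, so |𝒜| ≥ 2^t − 1 ≥ N^{nL}.

A second process runs through all small clusters, spending time Õ(1) on each. It outputs a cluster if it is dense and not a line, and signals a blank otherwise. There are at most N^{nL} small clusters, so Lemma 2 applies with c = 1. This lists the dense clusters that are small or are lines, which form an admissible family.

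**Part 2.** Let ℱ be the given family. For 0 ≤ j ≤ n, put

$$\mathcal F_j=\mathcal F\cup\{U\text{ dense}:|U_i|\le L\text{ for all }i>j\}.$$

Then ℱ₀ = ℱ, and ℱ_n contains all dense clusters. We turn an enumerator for ℱ_{j−1} into one for ℱ_j, increasing the delay by a constant factor and the space by O(N). Doing so n times proves the claim.

*Heavy bases.* A *base* is a tuple B = (B_i)_{i≠j} of non-empty sets B_i ⊆ V_i with |B_i| ≤ L for i > j. A *completion* of B is a subset of V_j that forms a dense cluster with B. All these clusters lie in ℱ_j. We call B *heavy* if it has a completion of size greater than L. Every cluster in ℱ_j ∖ ℱ_{j−1} has a heavy base. By Lemma 1(2), a heavy base has at least 2^L completions.

For v ∈ V_j, let x_B(v) be the surplus of the cluster formed by B and {v}. The base B is heavy exactly if |V_j| > L and the L+1 largest values of x_B have a non-negative sum. Computing and sorting x_B, and hence testing heaviness, takes time Õ(Nⁿ) and space O(N).

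Suppose that a heavy base B has a side of size at least two. Apply Lemma 3 to this side of a dense cluster that witnesses heaviness. It shows that B−v is heavy for some v. We use the smallest such v to define the parent. The roots are the heavy bases that consist of singletons.

Computing a parent takes O(N) heaviness tests, finding the next child takes O(N²) tests, and finding the next root takes at most N^{n−1} tests. With alternating output, the heavy bases and their sorted vectors are thus generated with delay

$$\tilde O(N^{n+2}+N^{2n-1})=O(N^{2n+1})=O(2^L).$$

The traversal needs only the current base and the stack of added instances, so it uses O(N) space.

*Listing the completions.* We first run the base generator until it delivers its first base or ends. Meanwhile we signal blanks at constant intervals, chosen so that at most 2^L blanks occur.

For each delivered base, we list its completions with constant delay by Lemma 1. A resulting cluster is replaced by a blank if it belongs to ℱ_{j−1}, which can be read off its side sizes, and is output otherwise. After each completion, we advance the base generator by a sufficiently large constant number of steps, writing into a second buffer. There are at least 2^L completions. So when they are exhausted, either the next base is ready or the generator has ended.

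This process has constant time between events and outputs each element of ℱ_j ∖ ℱ_{j−1} once. It signals at most 2^L + |ℱ_{j−1}| blanks.

If ℱ_j ∖ ℱ_{j−1} is non-empty, some dense cluster has a side of size greater than L. Repeated use of Lemma 3 shrinks it to a dense line with exactly L entries. By Lemma 1(2), this line contains at least 2^{L−1} small dense clusters, and all of them belong to ℱ_{j−1}. Hence there are at most 3|ℱ_{j−1}| blanks, and Lemma 2 applies with c = 3. □

## Appendix D: Proof of Lemma 6

Write R′ = R+r and P′ = P(R′), so that s(r, P′) < 0. Since s(R′, P′) ≥ 0, the set R is non-empty and s(R, P′) > 0. Thus R is live, and

$$0\le b(R')<s(R,P')\le b(R).\tag{3}$$

1. Some c ∈ P′ has a(r, c) < 0. For this column, s(R, c) > s(R′, c) ≥ 0.

2. Let c ∈ E(R′) ∖ Φ(R′). All entries of column c in the rows of R′ are negative, so

   $$0>s(R,c)>s(R',c)\ge-b(R').$$

   By (3), c ∈ E(R). If b(R′) ≤ b(R)/2, then c ∈ G(R).

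3. Suppose that b(R′) > b(R)/2. By (3),

   $$s(R,P')+2s(r,P')=2b(R')-s(R,P')\ge2b(R')-b(R)>0.$$

   We can therefore assign to r a column c ∈ P′ with s(R, c) + 2a(r, c) > 0.

   If c ∉ P(R), then a(r, c) > 0. Moreover,

   $$b(R)/2<b(R')<s(R,P')\le b(R)+s(R,c),$$

   so c ∈ G(R). As the matrix is lean, at most t|G(R)| rows are assigned to such columns.

   If two rows r, r′ are assigned to the same column c ∈ P(R), averaging their inequalities shows that (R+r+r′, c) is dense. The number q_c of rows assigned to c thus satisfies q_c(q_c−1)/2 ≤ λ(R), so q_c ≤ 1 + √(2λ(R)). Summing over the at most k columns of P(R) proves the bound. □

## Appendix E: Proof of Lemma 7

**Part 1.** The single-column clusters are listed by applying Lemma 1 to each column that contains a non-negative entry.

For the remaining clusters, we use Lemma 1 to run through all dense single-row clusters (r, C) with 2 ≤ |C| ≤ k+1. At most (k+1)t rows have a non-negative entry in C, and r is one of them. We sort these rows by decreasing s(·, C), breaking ties by index. Then we list the good subsets R of size at most L whose first row is r, and output (R, C).

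At least {r} is listed for every (r, C), so the delay is Õ(1). The first row of any dense (R, C) has a non-negative sum on C. Hence every required cluster appears exactly once.

**Part 2.** We run through all dense single-row clusters (r, C) with |C| ≤ k. They all belong to 𝒜. For each of them we compute

$$Q=\{r':s(r',C)\ge0\}.$$

Every row of Q has a non-negative entry in C, so |Q| ≤ kt and the computation takes time Õ(1). We proceed only if r is the smallest row of Q. Thus each set C is processed once.

*The decision tree.* We traverse the binary tree that decides, row by row, which elements of Q are chosen, never choosing more than L. Its leaves are the sets R ⊆ Q with |R| ≤ L. At a node ν we maintain the list

$$\Lambda(\nu)=\{y\notin C:(R,C+y)\text{ is dense for some non-empty leaf }R\text{ at or below }\nu\}.$$

At the top node, y belongs to this list exactly if a(r′, y) ≥ −s(r′, C) for some r′ ∈ Q. Scanning the sorted rows of Q and removing duplicates gives the list in time Õ(1+|Λ(ν)|).

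The list of any other node is obtained by filtering the list of its parent. To test y, we sort the undecided rows by decreasing s(·, C+y). We then check every prefix of this order that, together with the chosen rows, gives between 1 and L rows. This takes time Õ(1).

At a non-empty leaf R, we test whether P(R) = C. If so, R is a root and its list is exactly E(R), which we sort and report. Conversely, every root R satisfies |P(R)| ≤ k and is contained in the set Q belonging to C = P(R). It is therefore reported exactly once.

*Cost.* The work is Õ(1) per tree node and per list element. Each non-empty leaf R gives a cluster (R, C) ∈ 𝒜, and these clusters are distinct over all trees. Each tree has depth at most kt, one empty leaf and at least one non-empty leaf. So there are at most 2(kt+1)|𝒜| nodes in total.

We charge an element y ∈ Λ(ν) to a dense cluster (R, C+y) that witnesses its membership. This cluster lies in 𝒜. Given the cluster, there are at most k+1 choices for y, which determines C, and at most kt+1 choices for ν on the path to R. Hence all lists together have Õ(|𝒜|) elements.

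Only the lists on the current path are stored, and they take O(ktN) = Õ(N) space. □

## References

Agrawal, R., & Srikant, R. (1994). Fast algorithms for mining association rules in large databases. In *Proceedings of VLDB* (pp. 487–499).

Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Avis, D., & Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics*, 65, 21–46.

Carmeli, N., & Kröll, M. (2021). On the enumeration complexity of unions of conjunctive queries. *ACM Transactions on Database Systems*, 46(2).

Cui, P., Liu, Y., & Woodruff, D. P. (2026). Combinatorial Boolean matrix multiplication in n³/2^{Ω(√log n)} time. arXiv:2611.06717.

Durand, A., & Strozecki, Y. (2011). Enumeration complexity of logical query problems with second-order variables. In *Proceedings of CSL*.

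Georgii, E., Dietmann, S., Uno, T., Pagel, P., & Tsuda, K. (2009). Enumeration of condition-dependent dense modules in protein interaction networks. *Bioinformatics*, 25(7), 933–940.

Georgii, E., Tsuda, K., & Schölkopf, B. (2011). Multi-way set enumeration in weight tensors. *Machine Learning*, 82, 123–155.

Rahman, A., Roy, K., Maliha, R., & Chowdhury, T. F. (2024). A fast exact algorithm to enumerate maximal pseudo-cliques in large sparse graphs. In *Proceedings of KDD* (pp. 2479–2490).

Shin, K., Hooi, B., Kim, J., & Faloutsos, C. (2017). DenseAlert: Incremental dense-subtensor detection in tensor streams. In *Proceedings of KDD*. arXiv:1706.03374.

Uno, T. (2003). Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics.

Uno, T. (2010). An efficient algorithm for solving pseudo clique enumeration problem. *Algorithmica*, 56, 3–16.

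Uno, T., & Arimura, H. (2008). Ambiguous frequent itemset mining and polynomial delay enumeration. In *Proceedings of PAKDD*.

Vassilevska Williams, V., & Williams, R. R. (2018). Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5).
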